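\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{A short proof of the aggregation bound\\
for polynomial functional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gizewski, Holzleitner, Mayer-Suess, Pereverzyev Jr.\ and Pereverzyev bounded
the excess risk of a least squares aggregate of polynomial functional models
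by twice that of the best aggregate, plus a term of order
$N^{-1}\log^2(1/\delta)$. We derive this theorem from two elementary lemmas,
each proved in a few lines, without quoting any concentration inequality or
limit theorem. The argument replaces the factor two by one, needs only a
second moment of the response, and applies to models computed from the same
sample as the aggregate.
\end{abstract}

\section{Introduction}

In polynomial functional regression (PFR), a scalar response is predicted by a
polynomial in a random function. Estimating the polynomial is an ill-posed
problem, so that regularization parameters have to be chosen \cite{HP}. One
way around this choice is to compute models $u_1,\dots,u_R$ for several
parameter values and to fit a linear combination of them. Such aggregation has
been used for inverse problems \cite{CPX}, for domain adaptation \cite{Dinu},
and for functional data under covariate shift \cite{shift}.

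This note concerns the main theorem of Gizewski et al.\
\cite[Section~4]{source}. It compares the aggregate $\tilde u$ fitted on $N$
observations with the best aggregate $u^*$ and with the global minimizer $u^+$
of the risk $\Risk$. For large $N$, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
\Risk(\tilde u)-\Risk(u^+)\le 2\bigl(\Risk(u^*)-\Risk(u^+)\bigr)
+CN^{-1}\log^2\frac1\delta ,
\end{equation}
with $C$ independent of $N$ and $\delta$. The proof in \cite{source} follows
\cite{Dinu}. It starts from separate concentration bounds for the covariance
operator and for the noise, and passes to entrywise bounds for two Gram
systems. It then controls an inverse by a Neumann series, compares the two
coefficient vectors, and returns to the risk. For noise with only a finite
variance, the noise estimate in \cite[Section~2.2]{source} contains a factor
$1/\delta$, so this route gives $\delta^{-2}$ in place of the squared
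logarithm.

For models that are fixed in advance, the problem is one of ordinary least
squares, and the leading constant one is well known. An asymptotic bound
follows from the multivariate central limit theorem. Audibert and Catoni
\cite[Theorem~2.1]{AC} prove one by a PAC-Bayesian argument, with logarithmic
dependence on $\delta$ and with constants that, unlike ours, do not involve
the conditioning of the models. Lecu\'e and Mendelson \cite{LM} use the
small-ball method to get non-asymptotic bounds proportional to $1/\delta$.
These results do not cover models built from the sample on which they are
aggregated. That case occurs in the experiments of \cite{source}, and the
proof given there allows for it, so a replacement has to allow for it too.

Both of our lemmas have predecessors. Kuchibhotla et al.\
\cite[Theorem~3.1 and Remark~3.1]{K} handle data-dependent selection of
variables by a deterministic inequality for least squares, and
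Lemma~\ref{lem:det} is a coordinate-free relative of that inequality.
Lemma~\ref{lem:tail} is an inequality of Fuk--Nagaev type \cite{FN}; see
\cite{Y,MMMG,MF} for vector-valued versions. Its proof follows the scheme of
Pinelis \cite{P}, who bounds the growth of $\cosh\norm{x}$ one summand at a
time. We use $\exp\sqrt{1+\norm{x}^2}$ instead, for which each step amounts to
expanding a square.

What we contribute is the short argument. Its savings are the following.
\begin{itemize}
\item Inputs and response are placed in one tensor, so only one empirical mean
has to be controlled. Design and noise are not separated, and neither are the
two noise conditions of \cite{source}.
\item The tail bound for this mean is proved directly. It needs no
differentiation of the norm, no higher moments, and no recentering after
truncation.
\item One orthogonality identity replaces the entrywise estimates, the Neumann
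series and the comparison of coefficients. It also removes the factor two.
\end{itemize}

Section~\ref{sec:setting} fixes the notation and proves the tail bound.
Section~\ref{sec:agg} states and proves the theorem. Section~\ref{sec:toy},
which is not needed for the proof, shows that the conventions under which we
read \eqref{eq:source} cannot be dropped.

\section{Setting}\label{sec:setting}

\subsection{Notation and assumptions}

Let $\I\subset\Real^d$, let $X$ be a random element of $L^2(\I)$, and let $Y$
be a real random variable. A PFR model of order $p$ is an element $u$ of the
separable Hilbert space
$\LL=\Real\oplus L^2(\I)\oplus\dots\oplus L^2(\I^p)$. Its prediction and its
risk are
\[
\A u=\ip{u,\X},\qquad \Risk(u)=\norm{Y-\A u}_{\PP}^2,
\qquad\text{where }\ \X=(1,X,X^{\otimes2},\dots,X^{\otimes p}).
\]
Here $\norm{Z}_{\PP}^2=\E Z^2$. Other Hilbert space norms carry no subscript.

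\begin{assumption}\label{ass:data}
$\norm{X}\le\kappa$ almost surely, and $\E Y^2<\infty$.
\end{assumption}

It follows that $\norm{\X}\le\tilde\kappa:=\sum_{l=0}^p\kappa^l$. The
hypotheses of \cite{source} include Assumption~\ref{ass:data}. They also
require that $\Risk$ has a minimizer $u^+$ and that $Y=\A u^++\varepsilon$,
where $\varepsilon$ is centered and independent of $X$, and satisfies either
$\E\varepsilon^2\le\sigma^2$ or
\begin{equation}\label{eq:bernstein}
\E|\varepsilon|^m\le\tfrac12\sigma^2m!\,M^{m-2},\qquad m=2,3,\dots
\end{equation}
Theorem~\ref{thm:main} does not use these further requirements.

The sample consists of independent copies $(X_i,Y_i)$, $i=1,\dots,N$, of
$(X,Y)$, and $\E_N$ denotes the average over it. If a model depends on the
sample, it is held fixed when $\E$, $\E_N$ or $\Risk$ is applied. For
$\delta\in(0,1)$ we write $L=\log(2/\delta)$, and note that $L>2/3$.

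\subsection{One empirical mean and its tail estimate}

Define
\[
\xi=(\X,Y)\otimes\X\in(\LL\oplus\Real)\otimes\LL,\qquad
\zeta=\xi-\E\xi,\qquad \Delta=\norm{\E_N\zeta}.
\]
Then $\E\norm{\zeta}^2\le\E\norm{\xi}^2\le
s^2:=\tilde\kappa^2(\tilde\kappa^2+\norm{Y}_{\PP}^2)$. Since
$\ip{\xi,(-u,a)\otimes v}=(aY-\A u)\,\A v$, the Cauchy--Schwarz inequality
gives
\begin{equation}\label{eq:CS}
\bigl|(\E_N-\E)[(aY-\A u)\,\A v]\bigr|\le\Delta\,(|a|+\norm{u})\,\norm{v}
\qquad\text{for all }a\in\Real,\ u,v\in\LL .
\end{equation}
The next lemma controls $\Delta$.

\begin{lemma}\label{lem:tail}
Let $y_1,\dots,y_N$ be independent, centered, square integrable random
elements of a real separable Hilbert space, and let $S$ be their sum. For
every $t>0$,
\[
\PP(\norm{S}>t)\le\exp\Bigl(1+\sum_{i=1}^N\E\norm{y_i}^2-t\Bigr)
+\sum_{i=1}^N\PP(\norm{y_i}>1).
\]
\end{lemma}

\begin{proof}
Let $\rho(x)=\sqrt{1+\norm{x}^2}$, the norm of the pair $(1,x)$. Fix a vector
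$x$, let $y$ be one of the $y_i$, and put $D=\rho(x+y)-\rho(x)$, so that
$|D|\le\norm{y}$. Taking expectations in
$(\rho(x)+D)^2=\rho(x)^2+2\ip{x,y}+\norm{y}^2$ gives
\[
2\rho(x)\,\E D+\E D^2=\E\norm{y}^2 .
\]
Hence $\E D\ge0$, and then $\E(D+D^2)\le\E\norm{y}^2$ because $\rho\ge1$. The
polynomial $1+z+z^2$ is positive on $\Real$ and is at least $e^z$ on $[-1,1]$.
Therefore
\[
\E\bigl[e^{\rho(x+y)}\mathbf 1_{\{\norm{y}\le1\}}\bigr]
\le e^{\rho(x)}\,\E(1+D+D^2)\le\exp\bigl(\rho(x)+\E\norm{y}^2\bigr).
\]
Let $B$ be the event that $\norm{y_i}\le1$ for all $i$. Integrating out
$y_N,\dots,y_1$ in turn, we get
$\E[e^{\rho(S)}\mathbf 1_B]\le\exp(1+\sum_i\E\norm{y_i}^2)$. As
$\norm{S}\le\rho(S)$, Markov's inequality on $B$ and a union bound for the
complement of $B$ finish the proof.
\end{proof}

Take $y_i=\zeta_i/(s\sqrt N)$, where $\zeta_i$ is the value of $\zeta$ at the
$i$-th observation, and $t=2+L\le4L$. We obtain
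\begin{equation}\label{eq:Delta}
\PP\Bigl(\Delta>\frac{4sL}{\sqrt N}\Bigr)\le\frac\delta2+\tau_N,
\qquad \tau_N:=N\,\PP\bigl(\norm{\zeta}>s\sqrt N\bigr).
\end{equation}
By dominated convergence,
$\tau_N\le s^{-2}\,\E[\norm{\zeta}^2\mathbf 1_{\{\norm{\zeta}>s\sqrt N\}}]\to0$
as $N\to\infty$.

\section{Aggregation of polynomial functional models}\label{sec:agg}

Let $V$ be the span of $u_1,\dots,u_R\in\LL$, and put
\[
G=\bigl(\E[\A u_r\,\A u_{r'}]\bigr)_{r,r'},\qquad
\tilde G=\bigl(\E_N[\A u_r\,\A u_{r'}]\bigr)_{r,r'},\qquad
\tilde g=\bigl(\E_N[Y\A u_r]\bigr)_r .
\]
The best aggregate $u^*$ is any minimizer of $\Risk$ on $V$. The computed
aggregate is $\tilde u=\sum_r\tilde c_ru_r$, where $\tilde c$ is any solution
of the normal equations $\tilde G\tilde c=\tilde g$. Equivalently, $u^*$ and
$\tilde u$ are elements of $V$ with
\begin{equation}\label{eq:orth}
\E[(Y-\A u^*)\,\A v]=0=\E_N[(Y-\A\tilde u)\,\A v]\qquad\text{for all }v\in V .
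\end{equation}

\begin{assumption}\label{ass:models}
One of the following holds.
\begin{itemize}
\item[(a)] The models depend neither on the sample nor on $N$.
\item[(b)] The models may depend on both. For given constants $C_R$ and
$\gamma$, they satisfy $\norm{u_r}\le C_R$ for all $r$, and at least one of
$G$, $\tilde G$ has an inverse of spectral norm at most $\gamma$.
\end{itemize}
\end{assumption}

Case (b) contains the situation of \cite{source}. There the bound $C_R$ is a
stated assumption, and the bound on $\tilde G^{-1}$ is assumed in the course
of the proof, at the Neumann series step. Case (a) says that fixed models need
no such hypothesis.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:models} hold. There is a constant
$C$, independent of $N$ and $\delta$, such that for every $\delta\in(0,1)$ and
all $N\ge N_0(\delta)$, with probability at least $1-\delta$,
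\begin{equation}\label{eq:main}
\Risk(\tilde u)-\Risk(u^*)\le CN^{-1}\log^2\frac2\delta .
\end{equation}
In case (b), a single event of this probability serves all families of $R$
models that satisfy (b) for the observed sample.
\end{theorem}

Adding $\Risk(u^*)-\Risk(u^+)\ge0$ to both sides gives \eqref{eq:source}, even
with one in place of two. The change from $\log(2/\delta)$ to $\log(1/\delta)$
multiplies $C$ by at most $4$ for $\delta\le1/2$, and by a constant on any
range $\delta\le\delta_0<1$. Such a range has to be understood in
\eqref{eq:source}, as Section~\ref{sec:toy} shows.

The proof rests on the following deterministic estimate.

\begin{lemma}\label{lem:det}
Suppose that $K>0$ satisfies $K^2\Delta\le1/2$ and
\begin{equation}\label{eq:K}
\norm{v}\le K\norm{\A v}_{\PP}\qquad\text{for all }v\in V .
\end{equation}
Then $\Risk(\tilde u)-\Risk(u^*)\le4K^2(1+K\norm{Y}_{\PP})^2\Delta^2$.
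\end{lemma}

\begin{proof}
Put $h=\tilde u-u^*$ and $\eta=\norm{\A h}_{\PP}$. Since $\A u^*$ is the
orthogonal projection of $Y$ onto $\A V$, we have
$\Risk(\tilde u)-\Risk(u^*)=\eta^2$ and
$\norm{\A\tilde u}_{\PP}\le\norm{Y}_{\PP}+\eta$. Using \eqref{eq:orth}, and
then \eqref{eq:CS} and \eqref{eq:K}, we find
\[
\eta^2=(\E_N-\E)[(Y-\A\tilde u)\,\A h]
\le\Delta\,(1+K\norm{Y}_{\PP}+K\eta)\,K\eta
\le K(1+K\norm{Y}_{\PP})\Delta\,\eta+\frac{\eta^2}2 .
\]
Thus $\eta\le2K(1+K\norm{Y}_{\PP})\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first find a constant $K$ such that \eqref{eq:K} holds whenever
$K^2\Delta\le1/2$.

In case (a), a linear relation among the $\A u_r$ holds almost surely at all
sample points. We can therefore eliminate redundant models from $u^*$ and
$\tilde u$ without affecting their risks or \eqref{eq:orth}. After that, $\A$
is injective on the finite-dimensional space $V$, so \eqref{eq:K} holds for
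some $K$.

In case (b), take $K^2=2\gamma RC_R^2$. For $v=\sum_rc_ru_r$, inequality
\eqref{eq:CS} with $a=0$ and $u=v$ gives
\[
\norm{v}^2\le RC_R^2\norm{c}^2
\le\frac{K^2}2\max\{c^\top Gc,\ c^\top\tilde Gc\}
\le\frac{K^2}2\norm{\A v}_{\PP}^2+\frac{K^2\Delta}2\norm{v}^2 .
\]
If $K^2\Delta\le1/2$, the last term is at most $\norm{v}^2/4$, and
\eqref{eq:K} follows.

Now choose $N_0(\delta)$ so that all $N\ge N_0(\delta)$ satisfy
\begin{equation}\label{eq:N0}
N\ge64K^4s^2L^2\qquad\text{and}\qquad\tau_N\le\delta/2 .
\end{equation}
By \eqref{eq:Delta}, the event $\{\Delta\le4sL/\sqrt N\}$ has probability at
least $1-\delta$. It does not involve the models, and on it
$K^2\Delta\le1/2$. Lemma~\ref{lem:det} gives \eqref{eq:main} with
$C=64s^2K^2(1+K\norm{Y}_{\PP})^2$.
\end{proof}

The explicit constants give some further information.

\begin{remark}
In case (b), with $\gamma$ and $C_R$ held fixed, our $C$ is $O(R^2)$. The
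corollary in \cite[Section~4]{source} gives $O(R^3)$ under the same
convention, and treats $\norm{\tilde c}$ as a constant in addition.
\end{remark}

\begin{remark}
At the cost of a larger $N_0(\delta)$, the square on the logarithm in
\eqref{eq:main} can be dropped. Apply Lemma~\ref{lem:tail} with
$y_i=\zeta_i\sqrt{1+L}/(s\sqrt N)$ and $t=2+2L$. The first term of the bound
is at most $\delta/2$, and the second again tends to zero as $N\to\infty$. For
large $N$ we thus have $\Delta\le2s\sqrt{(1+L)/N}\le4s\sqrt{L/N}$ with
probability at least $1-\delta$, and the rest of the proof is unchanged.
\end{remark}

Under \eqref{eq:bernstein}, the argument of \cite{source} needs a sample size
of order $\log^2(1/\delta)$. The same order suffices here.

\begin{corollary}
If, in addition, $Y=\A u^++\varepsilon$ with $\varepsilon$ satisfying
\eqref{eq:bernstein}, then Theorem~\ref{thm:main} holds with
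$N_0(\delta)=C'\log^2(2/\delta)$, where $C'$ does not depend on $\delta$.
\end{corollary}

\begin{proof}
We have $\norm{\zeta}\le s+\norm{\xi}\le
s+\tilde\kappa^2(1+\norm{u^+})+\tilde\kappa|\varepsilon|$. Summing the
exponential series gives
$\E e^{|\varepsilon|/(2M)}\le1+\sigma/(2M)+\sigma^2/(4M^2)$. By Markov's
inequality,
\[
\tau_N\le b_1Ne^{-2b_2\sqrt N}\le b_3e^{-b_2\sqrt N},
\]
with positive $b_1,b_2,b_3$ independent of $N$ and $\delta$. Since $L>2/3$,
both conditions in \eqref{eq:N0} hold once $\sqrt N$ exceeds a constant
multiple of $L$.
\end{proof}

\section{Toy examples}\label{sec:toy}

We have made three points in \eqref{eq:source} explicit: $\delta$ stays away
from one, sample-dependent models need a conditioning hypothesis, and $N_0$
may depend on the law of the noise. None of them can be omitted.

Let $p=1$ and $X=\sum_{k\ge1}2^{-k}\theta_ke_k$, where $(e_k)$ is an
orthonormal basis of $L^2([0,1])$ and the $\theta_k$ are independent uniform
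signs. Let $Y=\varepsilon$ be centered, of variance one and independent of
$X$. Then we may take $u^+=u^*=0$, and \eqref{eq:source} reads
$\norm{\A\tilde u}_{\PP}^2\le CN^{-1}\log^2(1/\delta)$.

\paragraph{The range of $\delta$.}
Let $\varepsilon$ be Gaussian, $u_1=(1,0)$ and $u_2=(0,2e_1)$. Then $G$ is the
identity and $\det\tilde G=1-(\E_N\theta_1)^2$, which vanishes with
probability $2^{1-N}$. Given inputs for which it does not vanish,
$\sqrt N\tilde c$ is Gaussian with covariance $\tilde G^{-1}$, so its density
is at most $1/(2\pi)$. Hence
$\PP(N\norm{\A\tilde u}_{\PP}^2\le t)\le t/2+2^{1-N}$. If \eqref{eq:source}
held for every $\delta\in(0,1)$ with one constant $C$, letting $N\to\infty$
would give $1-\delta\le\frac C2\log^2(1/\delta)$. This fails for $\delta$ near
one.

\paragraph{The conditioning of sample-dependent models.}
Let $\varepsilon$ be Gaussian and $R=1$. Choose $w\ne0$ orthogonal to
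$X_1,\dots,X_N$, and put $u_1=(1,w)/\norm{(1,w)}$. Then $\norm{u_1}=1$,
$\tilde u=(\E_NY)\,(1,w)$, and
\[
\norm{\A\tilde u}_{\PP}^2
=(\E_NY)^2\Bigl(1+\sum_{k\ge1}4^{-k}\ip{w,e_k}^2\Bigr).
\]
Almost surely, rescaling $w$ makes this larger than one, whatever the value of
$N$. So the bound $C_R$ alone does not suffice in case (b).

\paragraph{The threshold $N_0$.}
This example adapts \cite[Proposition~1.5]{LM}. Let $R=1$, $u_1=(1,0)$ and
$\delta\le1/8$. Given $N$, let $\varepsilon$ take each of the values
$\pm\sqrt{N/(4\delta)}$ with probability $2\delta/N$, and let it be zero
otherwise. With probability $4\delta(1-4\delta/N)^{N-1}\ge2\delta$, exactly
one response is nonzero, and then $\norm{\A\tilde u}_{\PP}^2=1/(4\delta N)$.
For any given $C$, this violates \eqref{eq:source} when $\delta$ is small.
Thus $C$ and $N_0$ cannot both depend on the noise through its variance alone.

\begin{thebibliography}{99}

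\bibitem{AC}
J.-Y. Audibert and O.~Catoni, Robust linear least squares regression,
{\em Annals of Statistics} {\bf 39}(5) (2011) 2766--2794.

\bibitem{CPX}
J.~Chen, S.~Pereverzyev Jr. and Y.~Xu, Aggregation of regularized solutions
from multiple observation models, {\em Inverse Problems} {\bf 31}(7) (2015)
075005.

\bibitem{Dinu}
M.-C. Dinu, M.~Holzleitner, M.~Beck et al., Addressing parameter choice issues
in unsupervised domain adaptation by aggregation, in {\em International
Conference on Learning Representations} (2023), arXiv:2305.01281.

\bibitem{FN}
D.~Kh. Fuk and S.~V. Nagaev, Probability inequalities for sums of independent
random variables, {\em Theory of Probability and Its Applications}
{\bf 16}(4) (1971) 643--660.

\bibitem{source}
E.~R. Gizewski, M.~Holzleitner, L.~Mayer-Suess, S.~Pereverzyev Jr. and
S.~V. Pereverzyev, Multiparameter regularization and aggregation in the
context of polynomial functional regression, arXiv:2405.04147 (2024).

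\bibitem{HP}
M.~Holzleitner and S.~V. Pereverzyev, On regularized polynomial functional
regression, {\em Journal of Complexity} {\bf 83} (2024) 101853.

\bibitem{shift}
M.~Holzleitner, S.~Pereverzyev Jr., S.~V. Pereverzyev, V.~Silmana and
S.~Sivananthan, Towards regularized learning from functional data with
covariate shift, arXiv:2601.21019 (2026).

\bibitem{K}
A.~K. Kuchibhotla, L.~D. Brown, A.~Buja, E.~I. George and L.~Zhao, A model
free perspective for linear regression: uniform-in-model bounds for post
selection inference, arXiv:1802.05801 (2018).

\bibitem{LM}
G.~Lecu\'e and S.~Mendelson, Performance of empirical risk minimization in
linear aggregation, {\em Bernoulli} {\bf 22}(3) (2016) 1520--1534.

\bibitem{MF}
M.~Mollenhauer and C.~Fiedler, Fuk--Nagaev inequality in smooth Banach spaces:
optimum bounds for distributions of heavy-tailed martingales,
arXiv:2512.10012 (2025).

\bibitem{MMMG}
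M.~Mollenhauer, N.~M\"ucke, D.~Meunier and A.~Gretton, Regularized least
squares learning with heavy-tailed noise is minimax optimal,
arXiv:2505.14214 (2025).

\bibitem{P}
I.~Pinelis, Optimum bounds for the distributions of martingales in Banach
spaces, {\em Annals of Probability} {\bf 22}(4) (1994) 1679--1706.

\bibitem{Y}
V.~Yurinsky, {\em Sums and Gaussian Vectors}, Lecture Notes in Mathematics
1617 (Springer, 1995).

\end{thebibliography}

\end{document}
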